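\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,amsfonts,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Solve}{\textsc{Solve}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Equilibrium seeking in monotone games with nonlinear aggregators:\\ polylogarithmic gradient complexity for well-conditioned agents}
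\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider games with convex local constraints and a monotone, Lipschitz pseudo-gradient, whose agents interact through a continuous, possibly nonlinear, aggregator with values in $\R^d$. Let $\chi$, assumed finite, be the condition number of the pseudo-gradient over pairs of strategies with the same aggregate. If an equilibrium exists, we reach relative residual $\eps$ with $\chi\cdot\mathrm{poly}(d,\Lambda)$ gradient evaluations and projections, where $\Lambda$ is logarithmic in $1/\eps$ and in the strength of the coupling. The bound is independent of the number and dimension of the agents and needs no error bound. In strongly monotone games with condition number $\kappa$, convergence is linear with time constant $\chi\cdot\mathrm{poly}(d,\log\kappa)$. The algorithm discovers a slow--fast decomposition while it runs, and the Borsuk--Ulam theorem limits the number of slow directions it can find. It can be run over a network by means of exact averages. The same argument finds approximate fixed points of Euclidean nonexpansive maps whose range has topological dimension $d$ with $\mathrm{poly}(d,\log(1/\eps))$ evaluations. The polynomials have high degree, so these are complexity results and not practical schemes.
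\end{abstract}

\section{Introduction}

In an aggregative game, each agent is affected by the others only through a vector $\sigma(x)\in\R^d$, whose dimension need not grow with the population \cite{jensen}. Distributed methods for computing a Nash equilibrium (NE) use this structure to keep their messages short \cite{koshal,bianchi}. Carnevale, Fabiani, Fele, Margellos and Notarstefano \cite{source,tac} showed that $\sigma$ may be \emph{nonlinear}. By a singular perturbation argument, their gradient-based scheme TRADES converges linearly in strongly monotone games with a generalized aggregator.

In these results the aggregative structure makes each iteration cheap, but it is not used to reduce the number of iterations. The reduced system of TRADES is a projected gradient method, whose time constant grows at least linearly with the condition number $\kappa$ of the whole game in the worst case. The timescale separation theory of \cite{operator} gives explicit parameter ranges, and asks the reduced system to be contractive or metrically subregular. For merely monotone games the available general rates are polynomial in $1/\eps$, see, e.g., \cite{tatarenko}. Without further structure, polynomial dependence on $\kappa$ or $1/\eps$ is unavoidable in high dimension \cite{zhang,park}. We ask whether a nonlinear aggregator is enough structure to avoid it.

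Linear structure is known to help. Krylov methods solve linear systems quickly when only a few eigenvalues are outliers \cite{axelsson,derezinski}. When a small block of variables or multipliers is given in advance, one can apply cutting planes to that block and an iterative method to the rest \cite{xu,gladin}. An unknown but fixed orthogonal decomposition can also be exploited \cite{kelner}. Cutting planes on the full space give logarithmic dependence on $1/\eps$ at a cost that grows with the ambient dimension \cite{huang}. The recursive projection method \cite{shroff} and nonlinear Krylov methods \cite{werner} build subspaces adaptively, with local convergence guarantees. With a nonlinear aggregator, however, the badly conditioned directions change from point to point. They can fill the whole space even when $d=1$ (see \S\ref{sec:example}).

We show that a continuous aggregator is nevertheless enough. Suppose that the pseudo-gradient is monotone and Lipschitz, and has condition number $\chi<\infty$ on the level sets of $\sigma$. Then the number of gradient evaluations and projections is linear in $\chi$, polynomial in $d$, and polylogarithmic in the accuracy and in the remaining constants (Theorem~\ref{th:main}). Every game considered in \cite{source} satisfies these hypotheses with $\chi\le\kappa$. For bounded $\chi$ and $d$, the dependence on $\kappa$ drops from polynomial to polylogarithmic, and strong monotonicity of the game is no longer needed. We also treat affine coupling constraints, games that are monotone only on the feasible set, and nonexpansive maps with low-dimensional range.

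The proof rests on two facts. First, the convex hull of points that are approximate equilibria relative to one another contains no large ball of dimension $d+1$. This adapts the classical use of the Borsuk--Ulam theorem in the theory of widths \cite{devore,pinkus}. Second, for an arbitrary firmly nonexpansive map with a zero, a search over scales produces a new such point outside any given subspace, unless that subspace already nearly contains an approximate zero. The second fact is the main technical contribution. We borrow the idea of growing a slow subspace from \cite{shroff}, and the two-level solver from \cite{xu,gladin}.

\textit{Notation}: Norms are Euclidean and $B$ is the closed unit ball. For a closed convex set $X$, $P_X$ and $N_X$ are the projection and the normal cone. The $j$-th largest singular value of a matrix is $\sv_j$, taken to be zero beyond its rank. A map $G$ is firmly nonexpansive if $\ip{G(z)-G(z')}{z-z'}\ge\norm{G(z)-G(z')}^2$ for all $z,z'$. We use standard facts on monotone maps from \cite{bauschke}. In particular, a continuous strongly monotone map of $\R^n$ is a bijection with Lipschitz inverse. Constants in $O(\cdot)$ are absolute, and arithmetic is exact.

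\section{Problem setup and case study}

\subsection{Problem Setup}

Each agent $i\in\mathcal I\coloneqq\{1,\dots,N\}$ chooses $x_i\in\R^{n_i}$ so as to solve
\begin{equation}\label{eq:game}
\min_{x_i\in X_i}J_i(x_i,\sigma(x)),\qquad \sigma(x)\coloneqq\frac1N\sum_{j\in\mathcal I}\phi_j(x_j),
\end{equation}
where $x=\col(x_1,\dots,x_N)\in\R^n$, $\phi_j:\R^{n_j}\to\R^d$ and $d\ge1$. Let $X\coloneqq\prod_iX_i$. The pseudo-gradient $F:\R^n\to\R^n$ has blocks
\[
F_i(x)\coloneqq\nabla_{x_i}\big[J_i(x_i,\sigma(x))\big]=\tilde F_i(x_i,\sigma(x)).
\]
Agent $i$ can evaluate $\tilde F_i$, $\phi_i$ and $P_{X_i}$. If $F$ is monotone, each cost is convex in the agent's own strategy, and the NE are the solutions of $0\in F(x)+N_X(x)$ \cite{facchinei}.

\begin{definition}[\textup{Residual}]
The residual of $x\in X$ is $\res(x)\coloneqq\dist(0,F(x)+N_X(x))$.
\end{definition}

By convexity, agent $i$ gains at most $\res(x)\norm{x_i'-x_i}$ by deviating to $x_i'\in X_i$. If $F$ is $\mu$-strongly monotone and $x^\star$ is the NE, then
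\begin{equation}\label{eq:resdist}
\mu\norm{x-x^\star}\le\res(x).
\end{equation}

The agents communicate over a strongly connected digraph of diameter $D$. A \emph{network average} gives every agent the exact mean of $N$ locally held vectors. Once shortest-path trees into and out of a root have been set up, it takes at most $2D$ rounds of communication between neighbors.

\subsection{Case study: voltage support and quadratic losses}\label{sec:case}

The voltage support game of \cite{source} has $\phi_i(x_i)=\Phi_ix_i$ and
\begin{equation}\label{eq:voltage}
J_i(x_i,s)=-\pi^\top x_i+\norm{x_i}_M^2+\norm{s-\bar\sigma}_Q^2,
\end{equation}
with $M,Q\succ0$. Tighter voltage regulation means a larger $Q$. When $n>d$, this makes the game badly conditioned, although the local weight $M$ is unchanged.

For a nonlinear example, let the strategies be scalar and let a common tariff $\Psi$ be charged on the total quadratic loss:
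\begin{equation}\label{eq:loss}
\phi_i(x_i)=x_i^2,\qquad J_i(x_i,s)=-\pi_ix_i+\Psi(Ns).
\end{equation}
A concave stretch of the tariff can destroy strong monotonicity, and a sharply convex one makes the Lipschitz constant large. We return to both games in \S\ref{sec:example}.

\section{Nash equilibrium seeking algorithm}

\subsection{Algorithm description and main result}

We first remove the constraints by Douglas--Rachford splitting \cite{lions}. For monotone continuous $F$ and $\ell>0$, put
\begin{equation}\label{eq:DR}
\begin{aligned}
\cJ&\coloneqq(I+F/\ell)^{-1},\\
G_0(z)&\coloneqq\cJ(z)-P_X(2\cJ(z)-z).
\end{aligned}
\end{equation}
With $x=\cJ(z)$ we have
\begin{equation}\label{eq:natural}
G_0(z)=\Pi(x)\coloneqq x-P_X(x-F(x)/\ell),
\end{equation}
so the zeros of $G_0$ correspond to the NE. After a shift and a rescaling, $G_0$ becomes a firmly nonexpansive map $G$ with a zero in $B$. We regularize it as
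\begin{equation}\label{eq:H}
H(z)\coloneqq G(z)+\beta z+(z-P_Bz).
\end{equation}
The parameters $\alpha,\beta,\delta,\eta>0$ used here and below are fixed in \eqref{eq:param}.

The algorithm maintains a subspace $V$ of slow directions. Write $P$ for the orthogonal projection onto $V^\perp$. Given an \emph{anchor} $w\in V^\perp$, the routine $\Solve(V,w)$ returns a point $z$ with
\begin{equation}\label{eq:solve}
\norm{H(z)-\alpha(w-Pz)}\le\delta.
\end{equation}
The term in $\alpha$ makes the variables in $V^\perp$ fast, so gradient steps handle them. The few variables in $V$ are handled by cutting planes.

If $\norm{Pz}$ is comparable to $\norm w$ or larger, then $z$ lies far from $V$ compared with the size of $H(z)$. It is then a candidate slow direction. We do not accept it at once. We first try to cancel the vector $w-Pz$ by calling $\Solve$ with anchors of a larger norm $r$. Either each call halves what is left to cancel, or some call reveals a candidate at a larger scale. In the latter case we drop the old candidate and \emph{promote} the new one. Algorithm~\ref{alg:slow} gives the details. One pass of its outer loop is called a \emph{phase}.

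\begin{algorithm}[t]
\caption{Discovery of slow directions}\label{alg:slow}
\begin{algorithmic}
\State \textbf{Initialization}: $V\gets\{0\}$
\Loop
\State $w\gets0$, \ $z\gets\Solve(V,w)$
\State \textbf{if} $\norm{Pz}\le\eta/2$ \textbf{then return} $z$
\State \textsc{Promote}
\While{$\norm f>\delta$}
\State $a\gets\norm f/r$, \ $w\gets-f/a$, \ $z\gets\Solve(V,w)$
\State \textbf{if} $\norm{Pz}>r/2$ \textbf{then} \textsc{Promote}
\State \textbf{else} $q\gets q+az$, \ $f\gets-aPz$
\EndWhile
\State $V\gets V+\spn\{p,q\}$
\EndLoop
\State \textsc{Promote}: $p\gets z$, $q\gets z$, $r\gets4\norm{Pz}$, $f\gets w-Pz$
\end{algorithmic}
\end{algorithm}

Each evaluation of $G$ requires $\cJ$, that is, the zero of a strongly monotone map $A$ whose Lipschitz constant may be very large. We compute it from values of $F$ by the Galerkin iteration in Algorithm~\ref{alg:stiff}.

\begin{algorithm}[t]
\caption{Solution of $A(x)=0$ to accuracy $\eps_1$}\label{alg:stiff}
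\begin{algorithmic}
\State \textbf{Initialization}: $U_0\gets\{0\}$
\For{$k=0,1,\dots$}
\State find $x^k\in U_k$ with $\norm{P_{U_k}A(x^k)}\le\delta_1$
\State \textbf{if} $\norm{A(x^k)}\le\eps_1$ \textbf{then return} $x^k$
\State $U_{k+1}\gets U_k+\spn\{A(x^k)\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}[\textup{Monotone game}]\label{as:game}
Each $X_i$ is nonempty, closed and convex, and $\sigma$ is continuous. The map $F$ is monotone and $L$-Lipschitz on $\R^n$. There is a NE $x^\star$ within distance $R$ of a given point $x^0\in X$.
\end{assumption}

\begin{assumption}[\textup{Conditioning at fixed aggregate}]\label{as:fiber}
There are $0<\nu\le\ell\le L$ such that, whenever $\sigma(x)=\sigma(x')$,
\begin{align*}
\ip{F(x)-F(x')}{x-x'}&\ge\nu\norm{x-x'}^2,\\
\norm{F(x)-F(x')}&\le\ell\norm{x-x'}.
\end{align*}
We set $\chi\coloneqq\ell/\nu$.
\end{assumption}

These two inequalities hold if every $\tilde F_i(\cdot,s)$ is $\nu$-strongly monotone and $\ell$-Lipschitz, which each agent can check alone. They also hold, with $\nu=\mu$ and $\ell=L$, in every $\mu$-strongly monotone game. The constants $d,\nu,\ell,L,R$ are assumed known.

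\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:game} and~\ref{as:fiber} hold.
\begin{itemize}
\item[(i)] For $\eps\in(0,1)$, put $\Lambda\coloneqq\log_2\frac{2dL}{\nu\eps}$. A deterministic algorithm returns $\hat x\in X$ with $\res(\hat x)\le\eps LR$ after
\[
O(\chi\,d^{12}\Lambda^{13})
\]
evaluations of $F$ and $P_X$. Over a network it uses the same order of network averages, each of $O(d^4\Lambda^2)$ scalars.
\item[(ii)] Suppose also that $F$ is $\mu$-strongly monotone for a known $\mu\in(0,\nu]$, and put $\kappa\coloneqq L/\mu$. With restarts, the latest output after $t$ evaluations satisfies
\[
\norm{\hat x^t-x^\star}\le2R\,2^{-t/T},\quad T=O\big(\chi d^{12}\log^{13}(2d\kappa)\big).
\]
\end{itemize}
\end{theorem}

The bounds on evaluations hold for any variational inequality satisfying the two assumptions. The additive form of $\sigma$ is used only to evaluate $F$ over the network.

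\subsection{Proof of Theorem~\ref{th:main}}

We call a map $H:\R^n\to\R^n$ \emph{$(d,c)$-regular}, with $0<c\le1$, if it is monotone and there is a continuous $\psi:\R^n\to\R^d$ such that $\psi(z)=\psi(z')$ implies
\[
\ip{H(z)-H(z')}{z-z'}\ge c\norm{z-z'}^2 .
\]
Adding a monotone map preserves this property. The map $\psi$ appears only in the analysis. The proof has five steps.

\emph{1. A topological bound on slow directions:}
The Borsuk--Ulam theorem \cite{matousek} states that a continuous map from a sphere in $\R^{d+1}$ to $\R^d$ takes equal values at some pair of antipodal points.

\begin{lemma}\label{lem:BU}
Let $H$ be $(d,c)$-regular and $m>d$. Let $p_0,\dots,p_m\in\R^n$ satisfy
\begin{equation}\label{eq:mutual}
\ip{H(p_i)}{p_i-p_j}\le\Delta\quad\text{for all }i,j.
\end{equation}
Then the matrix $Y$ with columns $p_1-p_0,\dots,p_m-p_0$ satisfies $\sv_{d+1}(Y)\le4m\sqrt{\Delta/c}$.
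\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex hull of the $p_i$. For $y\in\mathcal K$, monotonicity and \eqref{eq:mutual} give $\ip{H(y)}{p_i-y}\le\ip{H(p_i)}{p_i-y}\le\Delta$. Hence
\begin{equation}\label{eq:hull}
\ip{H(y)}{x-y}\le\Delta\quad\text{for all }x,y\in\mathcal K.
\end{equation}
Put $\varrho\coloneqq\sv_{d+1}(Y)/(4m)$ and suppose $\varrho>0$. The simplex $\{a\in\R^m:a\ge0,\ \sum_ja_j\le1\}$ contains the ball of radius $1/(2m)$ centered at $(1,\dots,1)/(2m)$. So $\mathcal K$ contains a $(d+1)$-dimensional ball of radius $2\varrho$, with some center $b$.

Apply the Borsuk--Ulam theorem on the concentric sphere of radius $\varrho$. We obtain $u$ with $\norm u=\varrho$, $b\pm2u\in\mathcal K$ and $\psi(b+u)=\psi(b-u)$. By \eqref{eq:hull} with $y=b\pm u$ and $x=b\pm2u$,
\[
4c\varrho^2\le\ip{H(b+u)-H(b-u)}{2u}\le4\Delta .\qedhere
\]
\end{proof}

\emph{2. Boundary layer and reduced system:}
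We use Vaidya's cutting-plane method \cite{vaidya} in the following form. Let a convex subset of $5B\subset\R^k$ contain a ball of radius $\varrho\le1$. Then a point of the set is found deterministically with $O(k\log(2k/\varrho))$ calls to a separation oracle and polynomially many arithmetic operations.

\begin{lemma}\label{lem:cut}
Let $g:\R^k\to\R^k$ be $\beta$-strongly monotone and $K$-Lipschitz, with $\beta\le1\le K$ and with zero $v^\star\in4B$. Let $\omega\in(0,1]$, and let an oracle $\tilde g$ approximate $g$ on $5B$ within $\beta\omega/(4K)$. Then $O(k\log\frac{2kK}{\beta\omega})$ calls yield $v\in5B$ with $\norm{\tilde g(v)}\le\omega$.
\end{lemma}

\begin{proof}
Run the cutting-plane method on the ball with center $v^\star$ and radius $\varrho\coloneqq\beta\omega/(8K^2)$. Stop as soon as a query $v\in5B$ has $\norm{\tilde g(v)}\le\omega$. It suffices to separate every other query from this ball. A query $v\notin5B$ is separated by the vector $v$.

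Otherwise $\norm{\tilde g(v)}>\omega$, so $e\coloneqq\norm{v-v^\star}>\omega/(2K)$. The oracle error is then less than $\beta e/2$. Also $\norm{\tilde g(v)}\le2Ke$ and $\varrho<\beta e/(4K)$. Every $u$ in the ball therefore satisfies
\[
\ip{\tilde g(v)}{v-u}\ge\beta e^2-\beta e^2/2-2Ke\varrho>0.\qedhere
\]
\end{proof}

In the rest of Step~2 and in Step~3, $G$ is any firmly nonexpansive $(d,c)$-regular map with a zero $z^\star\in B$, and $H$ is given by \eqref{eq:H}. Thus $H$ is $(d,c)$-regular and $\beta$-strongly monotone. For a target accuracy $\eps_0\in(0,1)$, set
\begin{equation}\label{eq:param}
\begin{gathered}
\beta\coloneqq\eps_0/2,\qquad \eta\coloneqq\beta^2,\\
\tau\coloneqq\lceil2\log_2(32/\eta)\rceil,\qquad m\coloneqq d\tau,\\
\alpha\coloneqq\frac{c}{2^{13}m^2},\qquad\delta\coloneqq\frac{\alpha\eta^2}{50},\qquad\zeta\coloneqq\frac{\alpha\beta\delta}{500}.
\end{gathered}
\end{equation}
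With $\Lambda_0\coloneqq\log_2\frac{2d}{c\eps_0}$, we have $\log(1/\zeta)=O(\Lambda_0)$ and $1/\alpha=O(d^2\Lambda_0^2/c)$.

\begin{lemma}\label{lem:solve}
Let $k=\dim V$ and $w\in V^\perp$ with $\norm w\le16$. Every $z$ satisfying \eqref{eq:solve} obeys
\begin{equation}\label{eq:bounds}
\norm z\le4,\qquad\ip{H(z)}z\le\alpha\norm w^2/4+4\delta .
\end{equation}
Such a point can be found with $O\big((k+1)\alpha^{-1}\log^2\frac{k+1}{\zeta}\big)$ evaluations of $G$. These are made at points of norm at most $80/\alpha$, and each may have an error of up to $\zeta$.
\end{lemma}

\begin{proof}
Since $\norm{G(0)}\le\norm{z^\star}\le1$, monotonicity of $G$ gives $\ip{H(z)}z\ge\norm z(\norm z-2)$. On the other hand, \eqref{eq:solve} gives
\[
\ip{H(z)}z\le\alpha\ip{w-Pz}{Pz}+\delta\norm z .
\]
The inner product on the right is at most $\norm w\norm z$, so $\norm z\le2+16\alpha+\delta\le4$. It is also at most $\norm w^2/4$. This proves \eqref{eq:bounds}.

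The map $S(z)\coloneqq H(z)+\alpha(Pz-w)$ is a sum of four firmly nonexpansive maps. Therefore $\ip{S(z)-S(z')}{z-z'}$ is at least each of
\begin{equation}\label{eq:S}
\tfrac14\norm{S(z)-S(z')}^2,\quad\beta\norm{z-z'}^2,\quad\alpha\norm{P(z-z')}^2 .
\end{equation}
In particular $S$ is $4$-Lipschitz. Its zero lies in $4B$ by \eqref{eq:bounds}.

Fix the slow state $v\in V$. The boundary layer system on $V^\perp$ is
\begin{equation}\label{eq:bl}
y^{j+1}=y^j-\tfrac14PS(v+y^j),\qquad y^0=0 .
\end{equation}
By the first and third bounds in \eqref{eq:S}, it contracts with factor $\sqrt{1-\alpha/4}\le1-\alpha/8$. Let $h(v)$ be its equilibrium. For $\norm v\le5$ we have $\norm{h(v)}\le\norm{S(v)}/\alpha\le36/\alpha$. With evaluation errors of size $\zeta$,
\[
\norm{y^j-h(v)}\le(1-\alpha/8)^j\,36/\alpha+2\zeta/\alpha .
\]
So all queries have norm at most $80/\alpha$, and $O(\alpha^{-1}\log(1/\zeta))$ steps give a point $\tilde y$ within $3\zeta/\alpha$ of $h(v)$.

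The reduced map $g(v)\coloneqq S(v+h(v))$ takes values in $V$. With $z=v+h(v)$ and $z'=v'+h(v')$, it satisfies
\[
\ip{g(v)-g(v')}{v-v'}=\ip{S(z)-S(z')}{z-z'} .
\]
By \eqref{eq:S}, $g$ is $\beta$-strongly monotone and $4$-Lipschitz. Its zero is the projection on $V$ of the zero of $S$, so it lies in $4B$.

Let $\tilde g(v)$ be the projection on $V$ of the computed value of $S(v+\tilde y)$. Both $\tilde g(v)$ and $S(v+\tilde y)$ are within $13\zeta/\alpha\le\beta\delta/32$ of $g(v)$. Lemma~\ref{lem:cut} with $K=4$ and $\omega=\delta/2$ yields $v$ with $\norm{\tilde g(v)}\le\delta/2$; for $k=0$, take $v=0$. Then $\norm{S(v+\tilde y)}\le\delta$, which is \eqref{eq:solve}.
\end{proof}

\emph{3. Termination of Algorithm~\ref{alg:slow}:}
Every anchor has norm $0$ or $r$. By induction and \eqref{eq:bounds}, we always have $r\le16$, so Lemma~\ref{lem:solve} applies to every call. The first promotion of a phase sets $r>2\eta$, and each later one more than doubles $r$. Hence, just after any promotion,
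\begin{equation}\label{eq:promote}
\norm{Pp}=r/4,\qquad\norm w\le r/2,\qquad\norm f\le3r/4 .
\end{equation}
A pass of the inner loop without promotion at least halves $\norm f$. So a phase makes $O(\log(1/\eta)\log(1/\delta))=O(\Lambda_0^2)$ calls to $\Solve$.

The next lemma is the reason for the cancellation. It shows that an accepted point satisfies \eqref{eq:mutual} with all points accepted later at the same scale, however far away they are.

\begin{lemma}\label{lem:pair}
Let $(p,r)$ and $(p',r')$ be the final values in two phases that enlarge $V$. Then both $\ip{H(p)}{p-p'}$ and $\ip{H(p')}{p'-p}$ are at most $\alpha(r^2+r'^2)$.
\end{lemma}

\begin{proof}
Let $(p,r)$ belong to the earlier phase. Put $z_0\coloneqq p$ and $a_0\coloneqq1$, and let $w_0$ be the anchor of $p$. Let $(z_j,w_j,a_j)$, $j\ge1$, be the data of the passes after the last promotion of that phase. By \eqref{eq:promote}, $a_j\le\frac34\,2^{1-j}$ for $j\ge1$. Thus
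\[
\bar a\coloneqq\sum_ja_j\le\frac52,\qquad q=\sum_ja_jz_j,\qquad\norm q\le10 .
\]
In pass $j$ we have $a_jw_j=-f$, so the update of $f$ adds $a_j(w_j-Pz_j)$ to it. At the end of the phase, therefore, $f=\sum_ja_j(w_j-Pz_j)$ and $\norm f\le\delta$. By \eqref{eq:solve} and \eqref{eq:bounds},
\begin{equation}\label{eq:cert}
\begin{gathered}
\Big\|\sum_ja_jH(z_j)\Big\|\le3\delta,\\
\sum_ja_j\ip{H(z_j)}{z_j}\le\tfrac58\alpha r^2+10\delta .
\end{gathered}
\end{equation}

In the later phase the subspace contains $p$ and $q$. By \eqref{eq:solve}, $H(p')$ is within $\delta$ of a vector orthogonal to both. Together with \eqref{eq:bounds} and \eqref{eq:promote}, this gives
\begin{equation}\label{eq:later}
\begin{gathered}
|\ip{H(p')}p|\le4\delta,\qquad|\ip{H(p')}q|\le10\delta,\\
-\tfrac3{16}\alpha r'^2-4\delta\le\ip{H(p')}{p'}\le\tfrac14\alpha r'^2+4\delta .
\end{gathered}
\end{equation}
In particular,
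\begin{equation}\label{eq:back}
-\tfrac3{16}\alpha r'^2-8\delta\le\ip{H(p')}{p'-p}\le\tfrac14\alpha r'^2+8\delta .
\end{equation}

Now expand, and use \eqref{eq:cert}, \eqref{eq:later} and $\norm{p'}\le4$:
\begin{align*}
&\sum_ja_j\ip{H(z_j)-H(p')}{z_j-p'}\\
&\quad=\sum_ja_j\ip{H(z_j)}{z_j}-\Big\langle\sum_ja_jH(z_j),p'\Big\rangle\\
&\qquad+\bar a\ip{H(p')}{p'}-\ip{H(p')}q\\
&\quad\le\tfrac58\alpha(r^2+r'^2)+42\delta .
\end{align*}
Every term on the left is nonnegative by monotonicity. So the term $j=0$, which equals $\ip{H(p)}{p-p'}+\ip{H(p')}{p'-p}$, obeys the same bound. The lower bound in \eqref{eq:back} then yields
\[
\ip{H(p)}{p-p'}\le\tfrac58\alpha r^2+\tfrac{13}{16}\alpha r'^2+50\delta .
\]
Since $50\delta=\alpha\eta^2\le\alpha r^2/4$, this and \eqref{eq:back} prove the claim.
\end{proof}

\begin{proposition}\label{prop:slow}
Let $G$ be firmly nonexpansive and $(d,c)$-regular, with a zero in $B$. With the parameters \eqref{eq:param}, Algorithm~\ref{alg:slow} returns $z\in4B$ with $\norm{G(z)}\le\eps_0$. It uses $O(c^{-1}d^4\Lambda_0^{10})$ evaluations of $G$, each to accuracy $\zeta$ and at a point of norm at most $80/\alpha$.
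\end{proposition}

\begin{proof}
Group the phases that enlarge $V$ according to the interval $(\varrho,2\varrho]$ containing their final $r$, where $\varrho=2^j\eta$ and $1\le j\le\lceil\log_2(8/\eta)\rceil$. We claim that each group has at most $m$ phases.

Otherwise, let $p_0,\dots,p_m$ be accepted points of one group, in order of acceptance. By Lemma~\ref{lem:pair}, they satisfy \eqref{eq:mutual} with $\Delta=8\alpha\varrho^2$. Lemma~\ref{lem:BU} gives
\[
\sv_{d+1}(Y)\le4m\varrho\sqrt{8\alpha/c}=\varrho/8 .
\]
By \eqref{eq:promote}, each $p_j$ is at distance greater than $\varrho/4$ from a subspace containing its predecessors. Gram--Schmidt orthogonalization thus shows that $\prod_{j\le m}\sv_j(Y)>(\varrho/4)^m$. The columns of $Y$ have norm at most $8$, so $\sum_j\sv_j(Y)^2\le64m$. By the inequality of arithmetic and geometric means, $\prod_{j\le d}\sv_j(Y)\le(8\sqrt\tau)^d$. Therefore
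\[
(\varrho/4)^m<(8\sqrt\tau)^d(\varrho/8)^{m-d},
\]
that is, $2^\tau<64\sqrt\tau/\varrho$. As $\varrho\ge2\eta$ and $\sqrt\tau\le2^{\tau/2}$, we get $2^{\tau/2}<32/\eta$. This contradicts the choice of $\tau$ and proves the claim.

So there are $O(d\Lambda_0^2)$ phases, and $\dim V=O(d\Lambda_0^2)$ throughout. Each phase makes $O(\Lambda_0^2)$ calls to $\Solve$. By Lemma~\ref{lem:solve}, each call costs $O(c^{-1}d^3\Lambda_0^6)$ evaluations. This gives the stated total.

At termination, $\norm{H(z)}\le\alpha\eta/2+\delta\le\eta$. Let $z_\beta$ be the zero of $G+\beta I$. Monotonicity gives $\ip{-\beta z_\beta}{z_\beta-z^\star}\ge0$, so $z_\beta\in B$ and $H(z_\beta)=0$. Hence $\norm{z-z_\beta}\le\eta/\beta=\beta$, and $\norm{G(z)}\le\norm{G(z_\beta)}+\beta\le\eps_0$.
\end{proof}

\emph{4. Termination of Algorithm~\ref{alg:stiff}:}
Directions in which a map varies quickly are slow directions of its inverse, so Lemma~\ref{lem:BU} controls them too.

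\begin{proposition}\label{prop:stiff}
Let $A:\R^n\to\R^n$ be $1$-strongly monotone and $K$-Lipschitz, with $\norm{A(0)}\le1$. Suppose that, for some continuous $\psi:\R^n\to\R^d$, we have $\norm{A(x)-A(x')}\le2\norm{x-x'}$ whenever $\psi(x)=\psi(x')$. Let $\eps_1\in(0,1)$, and put
\[
\delta_1\coloneqq\frac{\eps_1}{2K(d+3)},\qquad\Lambda_1\coloneqq\log_2\frac{2dK}{\eps_1}.
\]
Then Algorithm~\ref{alg:stiff} stops within $O(d^4\Lambda_1)$ iterations and $O(d^8\Lambda_1^3)$ evaluations of $A$.
\end{proposition}

\begin{proof}
Let $\bar x\coloneqq A^{-1}(0)$, so that $\norm{\bar x}\le1$. For an iteration $k$ that does not stop, write
\begin{gather*}
b_k\coloneqq A(x^k),\qquad g_k\coloneqq b_k-P_{U_k}b_k,\\
e_k\coloneqq\norm{x^k-\bar x},\qquad\rho_k\coloneqq\dist(\bar x,U_k)\le\min\{e_k,1\}.
\end{gather*}
The vectors $g_k$ are nonzero and mutually orthogonal. With $\xi_k\coloneqq|\ip{g_k}{\bar x}|/\norm{g_k}$, we have $\rho_{k+1}^2=\rho_k^2-\xi_k^2$.

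Strong monotonicity gives $e_k^2\le\ip{b_k}{x^k-\bar x}\le\delta_1e_k+\norm{b_k}\xi_k$. Since $Ke_k\ge\norm{b_k}>\eps_1$, we have $\delta_1\le e_k/2$. Hence
\begin{equation}\label{eq:galerkin}
e_k^2\le2\norm{b_k}\xi_k .
\end{equation}
It follows that $e_k\le2K\xi_k$, and so
\begin{equation}\label{eq:range}
\eps_1<\norm{b_k}\le2K^2\rho_k\le2K^2 .
\end{equation}

Put $\theta\coloneqq2^{13}(d+1)^2$. If $\norm{b_k}\le\theta e_k$, then \eqref{eq:galerkin} gives $\xi_k\ge\rho_k/(2\theta)$, so $\rho_{k+1}^2\le(1-\frac1{4\theta^2})\rho_k^2$. By \eqref{eq:range}, this happens $O(\theta^2\Lambda_1)$ times.

Group the other iterations according to the interval $(\varrho,2\varrho]$ containing $\norm{b_k}$, where $\varrho=2^j\eps_1$ and $j\ge0$. By \eqref{eq:range} there are $O(\Lambda_1)$ groups. Suppose that one of them has $d+2$ members.

The map $b\mapsto A^{-1}(b)-\bar x$ is $(d,\frac14)$-regular, through the continuous map $\psi\circ A^{-1}$. For members $i,j$ of the group,
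\[
\ip{x^i-\bar x}{b_i-b_j}\le4\varrho e_i\le8\varrho^2/\theta .
\]
Apply Lemma~\ref{lem:BU} to these $d+2$ points $b_i$. It gives $\sv_{d+1}(Y)\le4(d+1)\varrho\sqrt{32/\theta}=\varrho/4$.

On the other hand, for any unit vector $u\in\R^{d+1}$ we can write $Yu=\sum_iu_i'b_i$ with $u'\in\R^{d+2}$ and $\norm{u'}\ge1$. The $g_i$ are orthogonal, with $\norm{g_i}\ge\varrho-\delta_1$ and $\norm{b_i-g_i}\le\delta_1$. Therefore
\[
\norm{Yu}\ge\big(\varrho-\delta_1-\delta_1\sqrt{d+2}\big)\norm{u'}\ge\varrho/2 ,
\]
a contradiction. So there are $O(d^4\Lambda_1)$ iterations in all.

Finally, $P_{U_k}A$ is $1$-strongly monotone and $K$-Lipschitz on $U_k$, and its zero has norm at most $1$. By Lemma~\ref{lem:cut}, each $x^k$ is found with $O(d^4\Lambda_1^2)$ evaluations.
\end{proof}

\emph{5. Return to the game:}
We have $G_0=\frac12(I-\mathcal T)$, where $\mathcal T\coloneqq(2P_X-I)\circ(2\cJ-I)$ is nonexpansive. So $G_0$ is firmly nonexpansive. We show that it is $(d,\frac1{4\chi})$-regular, through $\psi=\sigma\circ\cJ$.

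Let $x=\cJ(z)$ and $x'=\cJ(z')$ satisfy $\sigma(x)=\sigma(x')$. Put $u\coloneqq x-x'$ and $v\coloneqq(F(x)-F(x'))/\ell$, so that $z-z'=u+v$. Assumption~\ref{as:fiber} gives $\ip uv\ge\norm u^2/\chi$ and $\norm{u+v}\le2\norm u$. Hence
\begin{align*}
\norm{\mathcal T(z)-\mathcal T(z')}^2&\le\norm{u-v}^2=\norm{u+v}^2-4\ip uv\\
&\le(1-1/\chi)\norm{z-z'}^2 .
\end{align*}
This implies $\ip{G_0(z)-G_0(z')}{z-z'}\ge\norm{z-z'}^2/(4\chi)$.

Let $K\coloneqq1+L/\ell\ge2$ and $z^0\coloneqq x^0+F(x^0)/\ell$. By \eqref{eq:natural}, the point $x^\star+F(x^\star)/\ell$ is a zero of $G_0$, and it lies within $KR$ of $z^0$. We apply Proposition~\ref{prop:slow} to
\[
G(u)\coloneqq\frac{G_0(z^0+KRu)}{KR},\qquad c=\frac1{4\chi},\qquad\eps_0=\frac\eps{K^3}.
\]
Here $\Lambda_0=O(\Lambda)$.

To evaluate $G(u)$ for $\norm u\le80/\alpha$, put $z\coloneqq z^0+KRu$ and $\bar R\coloneqq80KR/\alpha$, and define
\[
A(y)\coloneqq\big[(I+F/\ell)(x^0+\bar Ry)-z\big]/\bar R .
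\]
This map meets the hypotheses of Proposition~\ref{prop:stiff}, with $\psi(y)=\sigma(x^0+\bar Ry)$. Take $\eps_1=\alpha\zeta/240$, so that $\Lambda_1=O(\Lambda)$. With $O(d^8\Lambda^3)$ evaluations of $F$ we obtain $\tilde x$ such that
\begin{equation}\label{eq:xtilde}
\norm{\tilde x-\cJ(z)}\le\bar R\eps_1=KR\zeta/3 .
\end{equation}
Substituting $\tilde x$ for $\cJ(z)$ in \eqref{eq:DR} gives $G(u)$ to accuracy $\zeta$, using one projection. The total number of evaluations is thus $O(\chi d^4\Lambda^{10})\cdot O(d^8\Lambda^3)$.

Now let $u$ be the output of Algorithm~\ref{alg:slow}, and compute $\tilde x$ for it as above. We return
\[
\hat x\coloneqq P_X(\tilde x-F(\tilde x)/\ell).
\]
The map $\Pi$ is $(K+1)$-Lipschitz. By \eqref{eq:natural}, \eqref{eq:xtilde} and $\zeta\le\eps_0$,
\[
\norm{\tilde x-\hat x}=\norm{\Pi(\tilde x)}\le KR\eps_0\big(1+\tfrac{K+1}3\big)\le K^2R\eps_0 .
\]
Since $\ell(\tilde x-\hat x)-F(\tilde x)\in N_X(\hat x)$, we conclude that
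\[
\res(\hat x)\le(\ell+L)\norm{\tilde x-\hat x}\le\ell K^3R\eps_0\le\eps LR .
\]

For the network implementation, agent $i$ stores the $i$-th block of every vector in $\R^n$, including orthonormal bases of $V$ and $U_k$. Linear combinations and $P_X$ are local operations. An evaluation of $F$ takes one average of $d$ scalars. A norm, or the coordinates of a projection onto $V$ or $U_k$, takes one average of $O(d\Lambda^2+d^4\Lambda)$ scalars. There are $O(1)$ such operations per evaluation of $F$. Every test and every cutting-plane update depends only on these shared numbers, so all agents carry them out identically. This proves (i).

For (ii), take $\eps=1/(2\kappa)$. Then $\Lambda=O(\log(2d\kappa))$ because $\nu\ge\mu$. By \eqref{eq:resdist}, $\norm{\hat x-x^\star}\le R/2$. Restarting from $\hat x$ with radius $R/2$, and repeating, gives the claim.\hfill$\square$

\subsection{Further consequences}

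The first consequence concerns local and coupling constraints together, a combination left open in \cite{source}. The rate we obtain is not linear. It needs, however, neither strong monotonicity nor any rank or polyhedrality condition.

\begin{corollary}[\textup{Coupling constraints}]
Add to \eqref{eq:game} the $m_c$ shared constraints $Cx\le b$. Let Assumptions~\ref{as:game} and~\ref{as:fiber} hold, with the NE replaced by a KKT pair $(x^\star,\lambda^\star)$ of a variational equilibrium within distance $R$ of $(x^0,0)$. Then Theorem~\ref{th:main}(i) holds for the residual of the KKT system, with $d+2m_c$ in place of $d$, with $L+\norm C$ in place of $L$, and with the same $\chi$.
\end{corollary}

\begin{proof}
The KKT system is the variational inequality on $X\times\R_+^{m_c}$ for the map $(F(x)+C^\top\lambda,\,b-Cx)$. This map is monotone and $(L+\norm C)$-Lipschitz. Take $(\sigma(x),Cx,\lambda)$ as aggregator. On its level sets the increments of $Cx$ and $\lambda$ vanish, so Assumption~\ref{as:fiber} holds with the same $\nu$ and $\ell$. Over the network, each agent keeps a copy of $\lambda$, and $Cx$ is obtained by an average.
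\end{proof}

\begin{corollary}[\textup{Monotonicity on $X$ only}]
Let $F$ and $\sigma$ be defined only on $X$. Suppose that Assumption~\ref{as:game} and the first inequality of Assumption~\ref{as:fiber} hold there. Then a point with residual at most $\eps LR$ is found with $O((L/\nu)d^4\Lambda^{11})$ projections and evaluations of $F$ at points of $X$.
\end{corollary}

\begin{proof}
Let $\cJ'$ be the resolvent of $(F+N_X)/(2L)$. The point $\cJ'(z)$ is the fixed point of the $\frac12$-contraction $x\mapsto P_X(z-F(x)/(2L))$ of $X$. The map $G'\coloneqq I-\cJ'$ is firmly nonexpansive and vanishes at $x^\star$.

Consider two points with the same value of $\sigma\circ\cJ'$, and let $u$ and $v$ be the increments of $\cJ'$ and $G'$ between them. Then $\ip vu\ge\frac\nu{2L}\norm u^2$, and so $\ip v{u+v}\ge\frac\nu{4L}\norm{u+v}^2$. Thus $G'$ is $(d,\frac\nu{4L})$-regular.

Apply Proposition~\ref{prop:slow} to $G'(x^0+R\,\cdot)/R$ with $\eps_0=\eps/4$. Each evaluation takes $O(\Lambda)$ contraction steps from $x^0$. We obtain $z$ with $\norm{G'(z)}\le\eps R/4$. Take consecutive iterates $x,x^+$ of the contraction within $\eps R/8$ of $\cJ'(z)$. Then $\res(x^+)\le2L\norm{z-x^+}+L\norm{x^+-x}\le\eps LR$.
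\end{proof}

For general nonexpansive maps in high dimension, deterministic methods need of order $1/\eps$ evaluations to reach relative residual $\eps$ \cite{park}. A purely topological hypothesis removes this barrier.

\begin{corollary}[\textup{Fixed points}]
Let $\mathcal T:\R^n\to\R^n$ be nonexpansive, with a fixed point in $RB$, and let its range have covering dimension at most $d$. Then, for $\eps\in(0,1)$, a point $z$ with $\norm{z-\mathcal T(z)}\le\eps R$ is found with $O(d^4\log^{10}(2d/\eps))$ evaluations of $\mathcal T$. Only $d$, $R$ and $\eps$ need to be known.
\end{corollary}

\begin{proof}
By the Menger--N\"obeling theorem \cite{hurewicz}, a separable metric space of dimension at most $d$ has a continuous injection $\iota$ into $\R^{2d+1}$. Apply this to the range of $\mathcal T$. The map $\mathcal T$ is constant on each level set of $\iota\circ\mathcal T$. So the firmly nonexpansive map $\frac12(I-\mathcal T)$ is $(2d+1,\frac12)$-regular. Rescale it and apply Proposition~\ref{prop:slow}.
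\end{proof}

\section{Case study revisited}\label{sec:example}

In the voltage support game \eqref{eq:voltage}, $\sigma(x)=\sigma(x')$ implies $F_i(x)-F_i(x')=2M(x_i-x_i')$. So $\chi$ can be taken to be the condition number of $M$, which is $10$ for the data in \cite{source}. The weight $Q$, the line impedances and the number of vehicles affect the evaluation count in Theorem~\ref{th:main} only through $\log L$. That instance has $d=2256$, however, and our bound promises no practical gain at this size.

The loss game \eqref{eq:loss} shows that a nonlinear aggregator cannot in general be replaced by a linear one of low dimension. Fix $L\ge2$ and let
\[
\gamma(r)\coloneqq\begin{cases}r,&r\le1\text{ or }r\ge2,\\ \max\{1,\,2-L(2-r)\},&1<r<2.\end{cases}
\]
Choose the tariff with $2r\Psi'(r^2)=\gamma(r)$. Then
\[
F(x)=\frac{\gamma(\norm x)}{\norm x}\,x-\pi .
\]
The function $\gamma$ is nondecreasing and $L$-Lipschitz, and $\gamma(r)/r\in[\frac12,1]$. So $F$ is monotone and $L$-Lipschitz. The level sets of $\sigma$ are spheres, and Assumption~\ref{as:fiber} holds with $d=1$ and $\chi=2$, for every $N$ and $L$.

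Along every ray from the origin, $F$ is constant on one segment and has slope $L$ on another. Thus every direction of $\R^N$ is slow somewhere and stiff somewhere else. The kernel of any linear map of rank less than $N$ contains such a ray, so no such map satisfies Assumption~\ref{as:fiber} in place of $\sigma$.

Known lower bounds for deterministic first-order methods indicate which features of Theorem~\ref{th:main} are necessary.
\begin{itemize}
\item With $\sigma$ constant, the assumptions describe all strongly monotone Lipschitz maps with condition number $\chi$. In high dimension, the factor $\chi$ is therefore optimal for variational inequalities up to logarithms \cite{zhang}. For games, a factor $\sqrt\chi$ is needed already with one agent \cite{nemirovski}.
\item With $\sigma$ the identity, Assumption~\ref{as:fiber} is empty and $d=n$. Hence the dependence on $d$ must be at least linear, up to logarithms \cite{nemirovski}.
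\item Without continuity, an injection $\R^n\to\R$ would make Assumption~\ref{as:fiber} empty with $d=1$, and the conclusion would contradict \cite{zhang}.
\end{itemize}

\section{Conclusion}

In a monotone Lipschitz game that is well conditioned at fixed aggregate, the coupling created by a continuous $d$-dimensional aggregator costs only $\mathrm{poly}(d,\Lambda)$ gradient evaluations and projections. The slow variables need not be known in advance or lie in a fixed subspace. They can be discovered from gradients, and topology bounds how many are found at each scale.

We have not optimized the exponents. The method is also nested and relies on exact averages, whereas TRADES is a single loop with one consensus step per iteration. It remains open whether a scheme of that simplicity can have the same dependence on $\kappa$. It is also open whether unlimited local computation can remove $\chi$ from the communication cost for nonlinear aggregators.

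\begin{thebibliography}{99}
\bibitem{xu} Y.~Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
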